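# Invariancy regions in linear optimization: The partitions produced by perturbing the objective and right-hand-side vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the right-hand side of a Linear Optimization problem moves along one line and its objective vector along another, the optimal partition cuts the parameter domain into rectangles. We determine exactly which partitions into rectangles occur. The criterion is combinatorial: in a digraph on the maximal segments, every arc given by a T-junction must lie on a directed cycle. A partition that passes this test is realized, with its given coordinates, by a linear problem with two equality constraints. One that fails it is not realized even by a convex quadratic problem. The domain may be unbounded, and degeneracy is allowed. As an application, we consider linear problems with at most $k\ge4$ invariancy intervals on every axis-parallel line of the parameter plane. Their worst-case number of invariancy intervals under simultaneous perturbation lies between $2^{k-3}$ and $2^{k+1}$. For convex quadratic problems it is unbounded already for $k=6$.

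*Key words:* Programming, linear, parametric: invariancy regions, rectangular partitions. Programming, quadratic: simultaneous perturbation.

## 1. Introduction

This paper deals with Linear Optimization (LO) and Convex Quadratic Optimization (CQO) problems whose right-hand side (RHS) is $b+\alpha\triangle b$ and whose linear objective term is $c+\beta\triangle c$. When only one parameter varies, the optimal partition describes the parametric problem even under degeneracy; see Adler and Monteiro (1992) and Roos, Terlaky and Vial (2006). Ghaffari Hadigheh, Romanko and Terlaky (2007) extended this approach to simultaneous perturbation, where $\alpha=\beta$. They gave an algorithm that visits the invariancy intervals in order, and observed that for LO the primal and dual conditions defining an interval separate.

Because of this separation, the invariancy regions of an LO problem in the $(\alpha,\beta)$-plane are rectangles. Ghaffari-Hadigheh, Ghaffari-Hadigheh and Terlaky (2008) studied these regions and described their arrangement as mesh-like. Ghaffari-Hadigheh, Romanko and Terlaky (2010) treated the quadratic case. A grid is only a special case, and one may ask how far these structural results can be strengthened.

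Our main result, Theorem 3, is a necessary and sufficient condition for a partition into rectangles to be the family of two-dimensional invariancy regions of an LO problem. No further restriction on these regions can therefore be proved. The same condition governs the CQO problems whose regions are all rectangles. We know of no earlier characterization.

The condition does not involve the sizes of the rectangles. This contrasts with the case of two RHS parameters, which leads to regular subdivisions, where coordinates matter (De Loera, Rambau and Santos 2010). The closest relatives of the result are Steinitz's theorem and its directed version by Mihalisin and Klee (2000). Those theorems realize a combinatorial type, whereas here the position of every segment is prescribed.

Two tools are adapted from other fields. The balance equation (3) is the conformality condition of spline theory (Wang 2001). The Markov chain that solves it extends the random walk on T-graphs of Kenyon and Sheffield (2004) to crossings and unbounded segments.

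We apply the characterization to the number of intervals that the algorithm of Ghaffari Hadigheh, Romanko and Terlaky (2007) must visit. Suppose that every axis-parallel line carries at most $k$ invariancy intervals. For LO, the logarithmic bounds on stabbing numbers of de Berg and van Kreveld (1994) and Tóth (2005) give at most $2^{O(k)}$ intervals on the diagonal. The natural extremal partition, obtained by repeatedly quartering the squares on the diagonal, violates our condition. We construct realizable partitions that determine the worst case within a factor of 16.

Section 2 fixes notation, and Section 3 proves two lemmas on invariancy regions. The characterization is established in Section 4 and applied to simultaneous perturbation in Section 5. Section 6 gives small examples, and Section 7 lists remaining questions.

## 2. Preliminaries

Let $Q$ be symmetric positive semidefinite, and consider

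$$(QP_{\alpha,\beta})\qquad \min\{(c+\beta\triangle c)^Tx+\tfrac12x^TQx:\ Ax=b+\alpha\triangle b,\ x\ge0\}.$$

LO is the case $Q=0$. A triple $(x,y,s)$ is primal-dual optimal if

$$Ax=b+\alpha\triangle b,\qquad A^Ty+s-Qx=c+\beta\triangle c,\qquad x,s\ge0,\tag{1}$$

and $x^Ts=0$. The dual objective is $(b+\alpha\triangle b)^Ty-\frac12x^TQx$. All optimal solutions share the same vector $Qx$ (Dorn 1960).

Primal feasibility depends only on $\alpha$, and dual feasibility only on $\beta$. Hence the *domain*, where optimal solutions exist, is a product $D=\Lambda_b\times\Lambda_c$ of closed intervals. A *box* is a product of two closed intervals of positive, possibly infinite, length. We assume that $D$ is a box. The optimal value $\phi(\alpha,\beta)$ is convex in $\alpha$ and concave in $\beta$.

In the *optimal partition* $(\mathcal B,\mathcal N,\mathcal T)$, the set $\mathcal B$ contains the indices with $x_i>0$ in some optimal solution, $\mathcal N$ those with $s_i>0$ in some optimal solution, and $\mathcal T$ the rest. There is always a *maximally complementary* solution, whose supports are $\mathcal B$ and $\mathcal N$. An *invariancy interval* on a line is a maximal open interval on which the optimal partition is constant.

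The parameter pairs with a given optimal partition form a convex set. This follows by applying Corollary 3 of Ghaffari Hadigheh, Romanko and Terlaky (2007) to each line. If this set has interior points, we call its closure an *invariancy region*, or simply a *region*. The finitely many regions cover $D$, and the optimal partition is constant on the interior of each.

We use two further known facts about LO.

- The regions are boxes, because the conditions on $x$ involve only $\alpha$ and those on $(y,s)$ only $\beta$.
- On an axis-parallel line, the invariancy intervals are the maximal open intervals on which $\phi$ is affine (Adler and Monteiro 1992; Roos, Terlaky and Vial 2006).

## 3. The Optimal Value Function on Invariancy Regions

The first lemma is standard. We prove it because we need it on closed regions.

**Lemma 1** *On each region $R$, the function $\phi$ equals a polynomial $\phi_R$ of degree at most two, and $Qx$ equals an affine function $u_R$ of $(\alpha,\beta)$.*

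**Proof:** Let $S$ be the polyhedron of all $(\alpha,\beta,x,y,s)$ satisfying (1), $x_{\mathcal N\cup\mathcal T}=0$ and $s_{\mathcal B\cup\mathcal T}=0$, for the partition belonging to $R$. Its points are optimal solutions. Its projection to the parameter plane is closed and so contains $R$. Over this projection $Qx$ is single-valued and has a convex graph, hence it is affine.

Choose an affine right inverse of the projection that maps into the affine hull of $S$ and passes through a relative interior point of $S$. Composing it with the objective gives a polynomial $\phi_R$ of degree at most two, which equals $\phi$ near the projection of that point. The objective and $\phi_R$ then agree on a nonempty relatively open subset of $S$, and hence on $S$. ∎

**Lemma 2** *If two regions $R,R'$ satisfy $\phi_R=\phi_{R'}$ and $u_R=u_{R'}$, then $R=R'$.*

**Proof:** Let $(x,y,s)$ be optimal at an interior point $\theta=(\alpha,\beta)$ of $R$. As $\beta$ varies, its primal objective is an affine majorant of $\phi(\alpha,\cdot)$. As $\alpha$ varies, its dual objective is an affine minorant of $\phi(\cdot,\beta)$. Both touch $\phi$ at $\theta$, so

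$$\triangle c^Tx=\partial_\beta\phi_R(\theta),\qquad \triangle b^Ty=\partial_\alpha\phi_R(\theta).$$

Take maximally complementary solutions at $\theta$ and at an interior point $\theta'$ of $R$ or $R'$. Writing $\delta$ for differences, we get from (1)

$$-(x^Ts'+x'^Ts)=\delta x^T\delta s=\delta\beta\,\triangle c^T\delta x-\delta\alpha\,\triangle b^T\delta y+(Q\delta x)^TQ^{+}(Q\delta x),$$

where $Q^+$ is the pseudoinverse. By hypothesis, the right side is the same polynomial in $(\theta,\theta')$ whether $\theta'$ is in $R$ or in $R'$. In the first case the left side vanishes, so this polynomial is zero.

Thus $x^Ts'=x'^Ts=0$ also for $\theta'$ in the interior of $R'$. Every convex combination of the two solutions is then optimal at the corresponding parameter pair. The strict combinations have supports $\mathcal B\cup\mathcal B'$ and $\mathcal N\cup\mathcal N'$, and some lie over the interior of $R$. Hence $\mathcal B'\subseteq\mathcal B$ and $\mathcal N'\subseteq\mathcal N$. By symmetry the partitions are equal. ∎

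## 4. Characterization of the Invariancy Regions

### 4.1. *The Wall Digraph*

A *rectangulation* of a box $D$ is a finite family of boxes, called *cells*, with disjoint interiors and union $D$. A *wall* is a maximal segment, ray or line that is covered by cell boundaries and is not contained in $\partial D$.

A point where two walls meet is a *vertex*. It is either a *crossing*, interior to both walls, or a *T-junction*, where one wall (the *stem*) ends in the interior of the other (the *host*). Each wall has two ends. Each end is a *T-end*, a *boundary end* on $\partial D$, or an *infinite end*.

The *wall digraph* has one node for each wall and one extra node $o$. Its arcs, which may be parallel, are as follows.

- Each T-junction gives a *T-arc* from the stem to the host.
- Each crossing gives two opposite arcs between its walls.
- Each boundary end gives two opposite arcs between its wall and $o$.
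- Each infinite end gives an arc from $o$ to its wall.

A problem *realizes* the rectangulation if its domain is $D$ and its regions are exactly the cells.

**Theorem 3** *For every rectangulation of a box, the following statements are equivalent:*

*(i) some CQO problem realizes it;*

*(ii) some LO problem with two equality constraints realizes it;*

*(iii) every T-arc lies on a directed cycle of the wall digraph.*

The proof studies the jumps of the derivatives of $\phi$ across walls. The *ports* of a wall $W$ are its vertices and its ends. Every arc incident with $W$ belongs to a port. Each port carries at most one entering and one leaving arc, and each finite end carries a leaving arc.

A *profile* on $W$ is a continuous function $f:W\to[0,\infty)$ that is affine between consecutive ports and vanishes at T-ends. We view it as a function of the coordinate along $W$. At a port $p$, let $[f](p)$ be the slope after $p$ minus the slope before $p$. The slope beyond an end, finite or infinite, is taken to be zero. Then

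$$\sum_p[f](p)=0.\tag{2}$$

Since $f\ge0$, we have $[f]\ge0$ at T-ends and $[f]\le0$ at infinite ends. A family $(J_W)$ of profiles, one on each wall, is *balanced* if

$$[J_V](p)+[J_H](p)=0\tag{3}$$

whenever a vertical wall $V$ meets a horizontal wall $H$ at $p$.

### 4.2. *Necessity*

**Lemma 4** *Let a CQO problem realize the rectangulation. Let $J_V$ be the jump of $\partial_\alpha\phi$ across each vertical wall $V$, and let $-J_H$ be the jump of $\partial_\beta\phi$ across each horizontal wall $H$. These functions form a balanced family of profiles, and $[J_W](p)>0$ at every T-end $p$ of every wall $W$.*

**Proof:** The functions are nonnegative by convexity and concavity. They are affine between ports by Lemma 1.

Move a vertex $p$ to the origin. Let $\phi_{NE},\phi_{NW},\phi_{SE},\phi_{SW}$ be the polynomials valid near $p$ in the four quadrants. Neighboring polynomials agree on the axis between them. Their alternating sum therefore vanishes on both axes, and so

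$$\phi_{NE}-\phi_{NW}-\phi_{SE}+\phi_{SW}=w\,\alpha\beta\tag{4}$$

for a constant $w$. The formulas for $J_V$ above and below $p$ thus differ by $w\beta$, and those for $J_H$ to the right and left differ by $-w\alpha$. Here the formula beyond a T-end is zero. This proves continuity, vanishing at T-ends, and (3).

Now let $p$ be a T-junction, and let $R,R'$ be the cells that the stem separates near $p$. The other two quadrants belong to one cell, so (4) becomes $\phi_R-\phi_{R'}=\pm w\alpha\beta$. The corresponding alternating sum for $Qx$ is affine and vanishes on both axes, so $u_R=u_{R'}$. Lemma 2 gives $w\ne0$. Hence $[J_W](p)=|w|>0$ for the stem $W$. ∎

**Proof of Theorem 3, (i) ⇒ (iii):** Regard $[J_W](p)$ as the net flow leaving $W$ through the port $p$. By (3), the two walls at a vertex agree on this flow. Every T-arc receives positive flow, and every arc at an infinite end receives nonnegative flow. At crossings and boundary ends we use whichever of the two arcs makes the flow nonnegative.

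By (2), flow is conserved at every wall, and hence also at $o$. A nonnegative circulation is a sum of flows on directed cycles. So every T-arc lies on such a cycle. ∎

### 4.3. *Sufficiency*

A circulation alone does not give profiles, since a profile must also return to zero at its T-ends. This requirement depends on the coordinates. We meet it by choosing the circulation as an invariant vector of a Markov chain.

**Lemma 5** *If (iii) holds, there is a balanced family in which each $J_W$ is positive on the relative interior of $W$.*

**Proof:** Delete the arcs that lie on no directed cycle. By (iii), only arcs at infinite ends are deleted. Every connected component of the remaining digraph is strongly connected.

Let an arc $a$ enter a wall $W$ at the port $p$, and let an arc $a'$ leave $W$ at the port $q$. We define a profile $f=f_{a,a'}$ and a probability vector $\mu=\mu_{a,a'}$ on the arcs leaving $W$. They will satisfy $\mu(a')>0$ and

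$$[f](r)=\mu(\text{arc leaving at }r)-\mathbf 1_{r=p}\qquad\text{for every port }r,\tag{5}$$

where a missing arc contributes zero.

- Case 1: $p=q$. Take $f=0$ and $\mu(a')=1$.
- Case 2: $p\ne q$ and $p$ is an end. This is not a T-end, since an arc enters there. Let $f$ be the distance to $q$ on the side of $q$ containing $p$, and zero on the other side. Take $\mu(a')=1$.
- Case 3: $p\ne q$ and $p$ is not an end. Let $e$ be the end for which $p$ lies between $q$ and $e$. Let $f$ vanish at and beyond $q$, and rise linearly from $q$ to $p$. After $p$, let it fall linearly to zero at $e$ if $e$ is finite, and stay constant otherwise. Scale it so that $[f](p)=-1$. The other nonzero values of $[f]$ are positive and occur at $q$ and, if it is finite, at $e$. These ports carry leaving arcs, and the values sum to one by (2). They define $\mu$.

For $a$ entering $o$ and $a'$ leaving $o$, put $\mu_{a,a'}(a')=1$.

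Consider the following Markov chain on the arcs. From $a$, choose $a'$ uniformly among the arcs leaving the head of $a$, and draw the next state from $\mu_{a,a'}$. The possible successors of $a$ are exactly the arcs leaving its head. Since the components are strongly connected, every state is recurrent. Hence there is an invariant vector $\omega$ with all entries positive.

Let $f_a$ be the average of $f_{a,a'}$ over $a'$, and put

$$J_W=\sum_{a\text{ enters }W}\omega(a)f_a.$$

By (5) and invariance,

$$[J_W](r)=\omega(\text{arc leaving at }r)-\omega(\text{arc entering at }r).$$

At a vertex, an arc leaving one wall enters the other. This proves (3).

Suppose $W$ has a T-end, with arc $a'$. Some arc $a$ enters $W$, necessarily at another port, and $f_{a,a'}$ is positive on the relative interior of $W$. So $J_W$ is positive there too. If $W$ has no T-end, add the constant 1 to $J_W$, which does not change $[J_W]$. ∎

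Call a function on $D$ *admissible* if it is continuous, convex in $\alpha$, concave in $\beta$, and affine in each variable separately on every cell.

**Lemma 6** *Every balanced family is the family of derivative jumps of an admissible function, with the signs used in Lemma 4.*

**Proof:** Let $\alpha_V$ be the abscissa of $V$ and $\beta_H$ the ordinate of $H$. Extend $J_V$ to $\Lambda_c$ and $J_H$ to $\Lambda_b$ by zero. The extensions are continuous. Let $j_H$ be the affine function that agrees with $J_H$ to the left of all vertical walls. With $t_+=\max\{t,0\}$, we have

$$J_H(\alpha)=j_H(\alpha)+\sum_{V\text{ meets }H}[J_H](V\cap H)\,(\alpha-\alpha_V)_+.\tag{6}$$

Define

$$F(\alpha,\beta)=\sum_VJ_V(\beta)(\alpha-\alpha_V)_+-\sum_Hj_H(\alpha)(\beta-\beta_H)_+.$$

This function is continuous and piecewise linear in each variable. The slope of $F(\cdot,\beta)$ jumps at $\alpha$ by $\sum_{V:\alpha_V=\alpha}J_V(\beta)$. By (3) and (6), the slope of $F(\alpha,\cdot)$ jumps at $\beta$ by

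$$\sum_{H:\beta_H=\beta}\Big(\sum_{V\text{ meets }H}[J_V](V\cap H)(\alpha-\alpha_V)_+-j_H(\alpha)\Big)=-\sum_{H:\beta_H=\beta}J_H(\alpha).$$

The jumps have the required values and signs, and they vanish off the walls. ∎

**Lemma 7** *Every admissible function $F$ is the optimal value function of an LO problem with two equality constraints and domain $D$.*

**Proof:** Choose a nonempty finite set $\{\alpha_i\}\subset\Lambda_b$ that contains all $\alpha_V$ and the finite endpoints of $\Lambda_b$. To the column $(1,\alpha_i)^T$ assign the function $F(\alpha_i,\beta)$. For each direction in which $\Lambda_b$ is unbounded, assign to the column $(0,\pm1)^T$ the function $\lim_{t\to\infty}F(\pm t,\beta)/t$.

Each assigned function is concave and piecewise linear on $\Lambda_c$, so it is a minimum of finitely many affine functions of $\beta$. For each of these affine functions, introduce a nonnegative variable with that cost and the corresponding column. If $\Lambda_c$ has a finite endpoint $\beta_{\min}$ or $\beta_{\max}$, add a variable with a zero column and cost $\beta-\beta_{\min}$ or $\beta_{\max}-\beta$, respectively. Let the RHS be $(1,\alpha)^T$.

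This problem is feasible exactly for $\alpha\in\Lambda_b$, and it is then unbounded if $\beta\notin\Lambda_c$. For $\beta\in\Lambda_c$, the columns with their cheapest costs describe points and recession directions of the epigraph of $F(\cdot,\beta)$. Together with the upward direction they generate that epigraph. The optimal value is therefore $F(\alpha,\beta)$. ∎

**Proof of Theorem 3, (iii) ⇒ (ii) ⇒ (i):** Lemmas 5–7 give an LO problem whose optimal value is a polynomial on each cell. Cells sharing an edge have different polynomials, because the profiles are positive.

By Lemma 2 with $Q=0$, only one region meets the interior of a given cell. So every region is a union of cells. A region containing several cells would contain two that share an edge, contradicting Lemma 1. This proves (ii), which trivially implies (i). ∎

**Remark 8** *Condition (iii) is tested by computing strongly connected components. For rational coordinates, the proof produces rational problem data in polynomial time, since $\omega$ is obtained from linear equations. Realizability is also preserved by any increasing homeomorphism of either coordinate axis, since the digraph does not change.*

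### 4.4. *Bounded Domains*

For bounded $D$ the condition can be read directly from the picture. A *block* is a box that is a union of at least two cells. It is *sealed* if every wall meeting its interior is contained in it and has no boundary end. This resembles the notion of a compound dissection in Brooks et al. (1940).

We use the following elementary observation. Suppose that each end of each of finitely many axis-parallel segments in $D$ lies on $\partial D$ or in the interior of a perpendicular one. Then the segments cut $D$ into boxes, because no face has a reflex corner.

**Corollary 9** *For a rectangulation of a bounded box, the following statements are equivalent:*

*(i) it is realizable;*

*(ii) every wall can be reached from $o$ in the wall digraph;*

*(iii) it has no sealed block.*

**Proof:** Start at any wall and repeatedly follow the arc at the upper or right end. The value of $\alpha+\beta$ at these ends strictly increases, so we arrive at $o$. There are no infinite ends, so the condition of Theorem 3 says that every arc lies on a cycle. Since every node leads to $o$, this is equivalent to (ii).

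The walls meeting the interior of a sealed block form a nonempty set that no arc enters from outside. So (ii) implies (iii).

Conversely, the walls reachable from $o$ cut $D$ into boxes, by the observation above. An unreachable wall has no boundary end, and its relative interior meets no reachable wall. It therefore lies in one of these boxes. All walls meeting the interior of that box are unreachable, so the box is a sealed block. ∎

One can also prescribe the outcome of the four one-parameter analyses along the sides of $D$.

**Theorem 10** *Consider a realizable rectangulation of a bounded box $D$. Let $g:\partial D\to\mathbb R$ be continuous, piecewise linear, convex on the horizontal sides and concave on the vertical sides. Suppose that its breakpoints inside the sides are exactly the boundary ends of the walls. Then some LO problem with two equality constraints realizes the rectangulation and has $\phi=g$ on $\partial D$. If there are no crossings, all LO realizations with these boundary values have the same $\phi$.*

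**Proof:** We claim that any nonnegative values at the boundary ends extend to exactly one balanced family without breakpoints at crossings.

For a T-junction $p$, let $f_p$ be the tent function on its host that vanishes at both ends and has $[f_p](p)=-1$. A profile of the required kind on $W$ is the affine interpolant of its end values plus $\sum_pw_pf_p$, summed over the T-junctions hosted by $W$. Equations (3) become

$$w=\sigma+\Theta w.$$

Here $\sigma\ge0$ comes from the affine parts. The entry $\Theta_{qp}$ equals $[f_p](q)>0$ if $q$ is a T-end of the host of $p$, and is zero otherwise.

The column sums of $\Theta$ are at most one, and are less than one when the host has a boundary end. Following upper and right ends leads from every T-junction to such a host. Hence $\Theta$ has spectral radius less than one. The unique solution is $w=\sum_{j\ge0}\Theta^j\sigma\ge0$, which proves the claim.

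Scale the family of Lemma 5 so that its boundary values are smaller than the absolute slope jumps of $g$. Use the claim to add a family that makes up the differences. For the function $F$ of Lemma 6, $F-g$ is then affine on each side. It is thus the restriction of a linear combination of $1,\alpha,\beta,\alpha\beta$. Subtract this combination from $F$, apply Lemma 7, and finish as in Theorem 3.

If there are no crossings, Lemma 4 and the claim show that $g$ determines all derivative jumps. The difference of two optimal value functions is then affine in each variable and zero on $\partial D$, so it vanishes. ∎

## 5. The Number of Intervals under Simultaneous Perturbation

### 5.1. *Linear Optimization*

Consider the LO problems with at most $k$ invariancy intervals on every axis-parallel line. Let $N(k)$ be the largest number of invariancy intervals that such a problem has on the line $\alpha=\beta$. The number of variables is not restricted.

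**Theorem 11** *For $k\ge4$, we have $2^{k-3}<N(k)<2^{k+1}$.*

**Proof:** *Upper bound.* Choose $\lambda_1<\dots<\lambda_N$, one in each invariancy interval, avoiding the coordinates of all walls. Let $C(i,j)$ be the region containing $(\lambda_i,\lambda_j)$. The regions $C(i,i)$ are distinct. For $0\le t\le N$ put

$$X_t=\{C(i,t):i\le t\},\qquad Y_t=\{C(t+1,j):j\ge t+1\},$$

with $X_0=Y_N=\emptyset$. A box in $X_t\cap Y_t$ would equal both $C(t,t)$ and $C(t+1,t+1)$, so $X_t\cap Y_t=\emptyset$. For $t<t'$ we have $C(t+1,t')\in Y_t\cap X_{t'}$.

We use the coloring argument for set pairs (see Tuza 1987). Color the regions red or blue independently and uniformly. The events "$X_t$ is red and $Y_t$ is blue" are pairwise disjoint, so $\sum_t2^{-|X_t|-|Y_t|}\le1$. By convexity,

$$\sum_t(|X_t|+|Y_t|)\ge(N+1)\log_2(N+1).$$

The same holds for the transposed sets $X'_t=\{C(t,j):j\le t\}$ and $Y'_t=\{C(i,t+1):i\ge t+1\}$.

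For $1\le t\le N$, the sets $X_t$ and $Y'_{t-1}$ consist of regions on one horizontal line and share only $C(t,t)$. Hence $|X_t|+|Y'_{t-1}|\le k+1$. Similarly, $|X'_t|+|Y_{t-1}|\le k+1$. Summing gives

$$2(N+1)\log_2(N+1)\le2N(k+1),$$

so $N<2^{k+1}$.

*Lower bound: the tree.* Put $d=k-2$. For a binary word $z$, let $\operatorname{run}(z)$ be the length of its final run of equal letters, with value zero for the empty word. Call a word *internal* if each of its prefixes $z$, including itself, satisfies

$$|z|+\operatorname{run}(z)\le d.$$

These words are the internal nodes of a binary tree, where 0 means left and 1 means right. Its leaves have depth at most $d$.

In a random word of length $d-2$, the prefix of length $t$ violates the condition with probability at most $2^{t-d}$. These probabilities sum to less than $1/2$. So more than $2^{d-3}$ words of this length are internal, and the tree has more than $2^{d-2}$ leaves. The number $m$ of internal nodes is therefore at least $2^{d-2}$.

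Number the leaves $0,\dots,m$ from left to right. Give the label $i$ to the lowest common ancestor of the leaves $i-1$ and $i$. Let the leaves below node $i$ be $\ell(i),\dots,r(i)-1$. If $\ell(i)\ge1$, then node $i$ lies in the right subtree of node $\ell(i)$. If $r(i)\le m$, it lies in the left subtree of node $r(i)$. The numbers of zeros and ones in the word of leaf $t$ are

$$n_0(t)=\#\{i:\ell(i)\le t<i\},\qquad n_1(t)=\#\{i:i\le t<r(i)\}.$$

*The rectangulation.* Let $D=[-\frac12,m+1]\times[\frac12,m+1]$. For $i=1,\dots,m$ draw

$$H_i=[\ell(i)-\tfrac12,\,i]\times\{i\},\qquad V_i=\{i\}\times[\ell(i)+\tfrac12,\,i+1].$$

If the right child of node $i$ is internal, also draw

$$H'_i=[i,\,r(i)]\times\{i+\tfrac12\},\qquad V'_i=\{i-\tfrac12\}\times[i,\,r(i)].$$

These segments lie on distinct lines. Each end lies in the interior of the segment listed below, where an index $0$ or $m+1$ stands for $\partial D$.

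| Segment | Left or lower end | Right or upper end |
|---|---|---|
| $H_i$ | $V'_{\ell(i)}$ | $V_i$ |
| $V_i$ | $H'_{\ell(i)}$ | $H_{i+1}$ |
| $H'_i$ | $V_i$ | $V_{r(i)}$ |
| $V'_i$ | $H_i$ | $H_{r(i)}$ |

So the segments are the walls of a rectangulation. Its digraph contains the path

$$o\to H_1\to V_1\to H_2\to\dots\to V_m.$$

If the right child of node $i$ is internal, then $\ell(i+1)=i$. This gives the arcs $H_{i+1}\to V'_i$ and $V_{i+1}\to H'_i$. By Corollary 9 and Theorem 3, an LO problem realizes the rectangulation.

*Axis-parallel lines.* If node $t$ is the word $w$, then the leaves $t-1$ and $t$ are $w01^a$ and $w10^{a'}$ for some $a,a'\ge0$. When $a\ge1$, the word $w01^{a-1}$ is internal, so $|w|+2a\le d+1$. This also holds for $a=0$, and likewise for $a'$. Hence

$$|w|+a+a'\le d+1.\tag{7}$$

We count the walls crossed by a line whose coordinate is not a multiple of $\frac12$.

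- Vertical, $t<\alpha<t+\frac12$: at most $n_0(t)+n_1(t)\le d$. The same count applies to $\alpha<0$ with $t=0$, and to $\alpha>m$ with $t=m$.
- Vertical, $t-\frac12<\alpha<t$ with $1\le t\le m$: at most $1+n_0(t)+n_1(t-1)=1+|w|+a+a'$. If $a=0$, this is the depth of leaf $t$. If $a\ge1$, the count includes $H'_{t-1}$, which was not drawn, so (7) gives at most $d+1$.
- Horizontal, $t+\frac12<\beta<t+1$: at most $1+n_0(t)+n_1(t)\le d+1$.
- Horizontal, $t<\beta<t+\frac12$: at most $n_0(t-1)+n_1(t)=|w|+2\le d+1$.

Each such line meets at most $d+2=k$ cells. Within $D$, any other axis-parallel line is covered by the cells met by a nearby line of this kind. So $\phi$ has at most $k$ affine pieces, and hence at most $k$ invariancy intervals, on every axis-parallel line.

*The diagonal.* The line $\beta=\alpha+\frac14$ crosses $H_i$ at $(i-\frac14,i)$ and $V_i$ at $(i,i+\frac14)$. It therefore passes through the interiors of at least $2m+1>2^{k-3}$ regions. Replacing $c$ by $c+\frac14\triangle c$ turns it into the line $\alpha=\beta$. ∎

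### 5.2. *Convex Quadratic Optimization*

The upper bound relies on rectangular regions, and a single squared term destroys it.

**Theorem 12** *For every $K\ge2$ there is a CQO problem with two equality constraints and $\operatorname{rank}Q=1$ that has at most six invariancy intervals on every axis-parallel line and $K$ on the line $\alpha=\beta$.*

**Proof:** Choose affine functions $g_1,\dots,g_K$ such that $g=\min_ig_i$ has $K$ pieces and is negative on $\mathbb R$. For a large constant $M$, minimize

$$\sum_ig_i(\beta)x_i-M\beta(z^+-z^-)+\tfrac12(v^+-v^-)^2$$

over nonnegative variables subject to

$$\sum_ix_i+z^++z^-=1,\qquad v^+-v^--z^++z^-=M\alpha.$$

Put $z=z^+-z^-$ and $\rho=M(\beta-\alpha)$. Since $g<0$, the best value for fixed $z\in[-1,1]$ is

$$g(\beta)(1-|z|)+\tfrac12z^2-\rho z+\tfrac12M^2\alpha^2.$$

The optimal $z$ is therefore $\operatorname{sign}(\rho)\min\{1,(|\rho|-|g(\beta)|)_+\}$. The thresholds $\rho=\pm|g|$ and $\rho=\pm(1+|g|)$ separate five ranges.

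Both $v^+$ and $v^-$ always belong to $\mathcal B$. The dual slacks of $x_i$, $z^+$ and $z^-$ are obtained from $g_i(\beta)$, $z-\rho$ and $\rho-z$ by subtracting the least of all these numbers. So the optimal partition is constant in each of the two outer ranges. In each of the three inner ranges, it depends only on which $g_i$ attain $g(\beta)$.

A horizontal line thus has at most five intervals. If $M$ exceeds all absolute slopes of $g$, a vertical line meets each threshold once. Suppose that two breakpoints $t<t'$ of $g$ both satisfy $|\rho|\le1+|g|$ on one vertical line. Then $M(t'-t)\le2+|g(t)|+|g(t')|$, which is false for large $M$. Hence a vertical line has at most six intervals.

On the diagonal $z=0$, and each of the $K$ pieces of $g$ has its own optimal partition. ∎

## 6. Illustrative Examples

Consider the LO problem

$$\phi(\alpha,\beta)=\min\{|\alpha-z|-\beta z:\ -1\le z\le1\},$$

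whose domain is $\mathbb R^2$. Its five regions form a pinwheel.

| Region | Optimal $z$ | $\phi(\alpha,\beta)$ |
|---|---|---|
| $[-1,1]^2$ | $\alpha$ | $-\alpha\beta$ |
| $\alpha\ge1,\ \beta\ge-1$ | $1$ | $\alpha-\beta-1$ |
| $\alpha\le1,\ \beta\ge1$ | $1$ | $1-\alpha-\beta$ |
| $\alpha\le-1,\ \beta\le1$ | $-1$ | $\beta-\alpha-1$ |
| $\alpha\ge-1,\ \beta\le-1$ | $-1$ | $1+\alpha+\beta$ |

The walls are four rays, and the T-arcs form a directed cycle. At distance $t$ from the end of a ray, the profile is $\min\{t,2\}$. This is the family that Lemma 5 produces with $\omega\equiv1$. If we split the central square along $\{0\}\times[-1,1]$, no arc enters the new wall. No CQO problem has the resulting six regions.

The domain also matters. Take the three cells $\{\beta\le0\}$, $\{\alpha\le0,\beta\ge0\}$ and $\{\alpha\ge0,\beta\ge0\}$. In $\mathbb R^2$ no arc leaves the horizontal wall, so this rectangulation is not realizable. Its restriction to $[-1,1]^2$ is realizable, with $\phi=\beta_+(|\alpha|-1)$.

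## 7. Conclusions

The two-dimensional invariancy regions of LO problems with one RHS parameter and one objective parameter are characterized by a cycle condition on their walls. Quadratic terms produce no additional rectangulations. The characterization shows that $k$ intervals per axis-parallel line allow $\Theta(2^k)$ intervals under simultaneous perturbation in LO, while CQO admits no bound for $k\ge6$.

We have not characterized the CQO partitions that contain non-rectangular regions. The exact value of $N(k)$ also remains open.
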